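# Optimizing Non-decomposable Performance Measures against an Adversary: A Tale of Two Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

Measures such as the F-measure and the G-mean can be optimized with point-wise updates on i.i.d. data. We ask what survives when the stream is arbitrary and the learner is scored on its own predictions.

For the Jaccard coefficient and every F-measure, we determine the exact optimal ratio between the learner's loss and that of the best classifier in hindsight. It is $5/4$ for Jaccard and about $1.3435$ for $F_1$. The ratio is attained by **CLUB**, a one-pass method that stores no data and whose error term does not depend on the number of negatives. A stream with two phases shows that no learner does better.

We also settle the low-score regime produced by severe label imbalance. If the best classifier has $F_1$-score $F^*$, a learner can secure $(F^*)^2$ with high probability, and the exponent is optimal. If the proportion $p$ of positives is announced, the optimal score ratio is $(1+o(1))\ln(1/p)/\ln\ln(1/p)$. Concave measures behave differently: with unknown class proportions, no learner can guarantee more than a fair coin, even when some classifier is almost perfect.

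## 1 Introduction

Spam filters and anomaly detectors must label each point as it arrives. Their positives are rare, so they are judged by measures such as the F-measure, which are not sums over points. Their streams also drift, and are sometimes arranged by an opponent.

For accuracy, the order of the stream is harmless, since a learner can match the best classifier in hindsight on every sequence. For non-decomposable measures, Narasimhan, Kar and Jain [13] obtained point-wise methods for two families, under the i.i.d. assumption. Their methods, SPADE and STAMP, replace the measure by a cost-sensitive objective and learn the costs along the way. On an arbitrary stream the right costs depend on the future, and earlier predictions cannot be withdrawn. We determine the resulting loss, and find that the two families part ways.

**Concave Performance Measures** (Section 4). For Min, G-mean, H-mean and Q-mean, an adversary can hold any learner to the score of a fair coin while one classifier scores nearly 1.

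**Pseudo-linear Performance Measures** (Section 5). Here the learner loses only a small constant factor, which our main result, Theorem 3, identifies exactly (see Table 1). The method does not try to predict the final costs. It rests on one randomized decision rule that is adequate for all costs at once. A scaling argument shows that the worst stream for this rule is no worse than a two-phase stream, on which every learner suffers the same ratio.

| Measure | $(\alpha,\beta)$ in (1) | Optimal loss ratio |
|---|---|---|
| Jaccard | $(1,1)$ | $5/4$ |
| $F_2$ | $(1/5,4/5)$ | $46-20\sqrt5\approx1.279$ |
| $F_1$ | $(1/2,1/2)$ | $\approx1.3435$ |
| $F_{1/2}$ | $(4/5,1/5)$ | $\approx1.505$ |

*Table 1: Instances of Theorem 3. The other pseudo-linear measure in [13], Gower–Legendre, is an increasing function of accuracy and so has ratio 1.*

## 2 Related Works

Convergence results for online F-measure optimization assume i.i.d. data [4, 11, 13]. So does the general method of Kotłowski et al. [10]; see also [19] on this problem. The closest result to ours is an example in [10] of a measure for which regret cannot vanish on adversarial inputs. It leaves open what can be achieved instead.

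Kar et al. [9] allow adversarial streams, but their regret concerns increments of a surrogate, rather than the score of the predictions made. General non-additive objectives are studied in [1, 12, 15], and constrained rates in [2]. This literature knows that the hindsight optimum can be unattainable and proposes relaxed targets. We know of no earlier optimal ratio for the F-measure or the Jaccard coefficient.

Several of our tools are standard:

- Linearizing a ratio at a level goes back to Dinkelbach [7], and is used for the F-measure in [13, 14]. Yan et al. [16] run one learner per cost.
- CLUB combines Blackwell's approachability argument [3] with the multiplicative update of [6].
- The rising prices and increasing-rate streams of Theorem 10 come from one-way trading and online knapsack [8, 17].

## 3 Problem Setting

In round $t$, each of $M$ experts announces a prediction $h_{t,j}\in\{0,1\}$. An expert may be a fixed classifier or another learning algorithm. The learner predicts $\hat y_t\in\{0,1\}$, possibly at random, and then sees $y_t\in\{0,1\}$. Predicting 1 is called *accepting*. Unless stated otherwise, the learner knows neither the length $T$ of the stream nor its number $n$ of positives.

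The counts TP, FP, FN and the rates TPR, TNR refer to the whole sequence of predictions. Our upper bounds allow labels and experts to depend on everything except the learner's current coin toss. Our lower bounds use streams fixed in advance.

These streams are drawn at random, in *blocks*. Within a block, each expert is constant and the labels are i.i.d. with some positive rate $\eta$. In a block of $\Theta(N)$ points, $\sum_t\hat y_t(y_t-\eta)$ is a martingale with variance $O(N)$. This gives the following fact.

> **(B)** A learner that accepts a (random) fraction $a$ of a block accepts a fraction $a$ of its positives and of its negatives, up to $o(N)$ points in probability.

All our measures are bounded, so these errors also vanish in expectation as $N\to\infty$.

## 4 Concave Performance Measures

The concave measures of [13] are Min, G-mean, H-mean and Q-mean. Each lies between $\min\{\mathrm{TPR},\mathrm{TNR}\}$ and $(\mathrm{TPR}+\mathrm{TNR})/2$. A fair coin therefore scores $1/2$ in the limit, and the next theorem shows that nothing better can be guaranteed.

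**Theorem 1.** *For every $\delta>0$ there is an $M$ with the following property. For every learner and every $n_0$, there is a stream with $M$ experts and at least $n_0$ points of each class on which some expert has both rates at least $1-\delta$, while the learner has $\mathbb E[\mathrm{TPR}+\mathrm{TNR}]\le1+\delta$.*

The proof is in Appendix A. It matters that the class sizes are unknown, since otherwise $\mathrm{TPR}+\mathrm{TNR}$ is decomposable.

## 5 Pseudo-linear Performance Measures

For $\alpha,\beta>0$, consider the score $1-\ell$, where

$$\ell=\frac{\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}}{\mathrm{TP}+\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}}.\tag{1}$$

This is the Tversky family. It contains the Jaccard coefficient, and the measure $F_\gamma$ at $\beta=1-\alpha=\gamma^2/(1+\gamma^2)$. We write $\ell$ for the learner's loss and $\ell^*$ for the smallest loss of an expert.

### 5.1 The Optimal Competitive Ratio

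**Definition 2 (Attainable Ratio).** A ratio $c$ is *attainable* if, for every $M$ and $\epsilon>0$, there are a learner and an $n_0$ such that $\mathbb E\,\ell\le c\,\ell^*+\epsilon$ on every stream with $M$ experts and at least $n_0$ positives.

Define

$$\Gamma(\kappa)=\min_{z\ge1}\left\{\sqrt{\beta\kappa z}+\sqrt{\frac{\kappa(1+\kappa)}{\kappa+z}}\right\}.$$

This function is continuous and increases strictly from $0$ to $\infty$ on $\kappa>0$.

**Theorem 3.** *Let $\kappa^*$ solve $\Gamma(\kappa^*)=1$. A ratio $c$ is attainable if and only if $c\ge c^*:=1+\kappa^*$. The lower bound holds with two experts. For $\beta\ge0.57$,*

$$c^*=1+\frac1{(1+\sqrt\beta)^2}.$$

In particular, vanishing regret is impossible for every measure in the family. The upper bound is developed next. Appendix D proves the lower bound and the closed form.

### 5.2 A Point-wise Method Attaining the Optimal Ratio

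Following [13], we work with valuations.

**Definition 4 (Valuation Function).** For a level $u\in[0,1]$ and $a,y\in[0,1]$, let

$$V_u(a,y)=u\,ay-(1-u)\big(\alpha a(1-y)+\beta(1-a)y\big).$$

The valuation is affine in each of $a$ and $y$, and satisfies $V_u(a,y)\le y$. For any prediction sequence with loss $\ell$,

$$\sum_tV_u(\hat y_t,y_t)=(u-\ell)(\mathrm{TP}+\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}).\tag{2}$$

**Definition 5 (Certificate).** Let $\phi$ map a set of levels into $[0,1]$. A *certificate* for $\phi$ consists of a rule $a:[0,1]\to[0,1]$ and multipliers $\lambda_u\in[0,\Lambda]$ such that

$$V_{\phi(u)}(a(\eta),\eta)\ge\lambda_uV_u(h,\eta)$$

for every level $u$, every $\eta\in[0,1]$ and both $h\in\{0,1\}$.

The rule may not depend on $u$. The following lemma, proved in Appendix B, is the core of the paper.

**Lemma 6.** *The map $\phi(u)=c^*u$ on $(0,1/c^*)$ has an explicit certificate with $\Lambda=c^*$.*

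A certificate speaks of a class probability $\eta$, which an arbitrary stream does not have. Algorithm 1 uses only the multipliers.

---

**Algorithm 1. CLUB: Competitive Level-weighted Updates without a Buffer**

**Input:** a map $\phi$, its multipliers $\lambda_u$, and $\epsilon\in(0,1/2]$.

1. Set $G=(1+\Lambda)\max\{1,\alpha,\beta\}$.
2. Set $W_{u,j}=1$ for each expert $j$ and each level $u\in\{\epsilon,2\epsilon,\dots\}$ in the domain of $\phi$.
3. In each round $t$:
   - Let $g_{u,j}(a,y)=V_{\phi(u)}(a,y)-\lambda_uV_u(h_{t,j},y)$.
   - Choose $a_t\in[0,1]$ with $\sum_{u,j}W_{u,j}\,g_{u,j}(a_t,y)\ge0$ for both $y=0$ and $y=1$.
   - Accept with probability $a_t$, and observe $y_t$.
   - Multiply each $W_{u,j}$ by $1-\frac\epsilon G\,g_{u,j}(\hat y_t,y_t)$.

---

Choosing $a_t$ means solving two linear inequalities in one variable, so a round takes $O(M/\epsilon)$ time.

**Theorem 7.** *Given a certificate, Algorithm 1 is well defined, and the following holds with probability at least $1-\delta$. At all times with $n\ge1$, for all pairs $(u,j)$ and all $R\ge0$, if $\sum_tV_u(h_{t,j},y_t)\ge-R$, then*

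$$\ell\le\phi(u)+O\left(\epsilon+\frac{\ln(M/(\epsilon\delta))}{\epsilon n}+\frac Rn\right).$$

*The constant depends only on $\alpha,\beta,\Lambda$.*

The proof is in Appendix C. To deduce the upper bound of Theorem 3, let $u$ be the least positive multiple of $\epsilon$ with $u\ge\ell^*$. If $c^*u\ge1$, then $\ell\le c^*u$ trivially. Otherwise (2) lets us take $R=0$ for the best expert. In both cases

$$\ell\le c^*\ell^*+O(\epsilon)\qquad\text{as soon as}\qquad n\ge\epsilon^{-2}\ln\frac M{\epsilon\delta},$$

however many negatives have arrived. Taking $\delta=\epsilon$ gives the bound in expectation.

The method extends to the linear models of [13]. Let the instances be bounded, and let $\mathcal W\subset\mathbb R^d$ be compact and convex. Let the reward $f(y,s)$ be concave and Lipschitz in $s$, and at most the indicator that $\mathbf 1[s>0]=y$. The hinge reward $\min\{1,(2y-1)s\}$ is an example. Define the surrogate loss $\tilde\ell(\mathbf w)$ by (1), using $f(y_t,\mathbf w^\top\mathbf x_t)$ in place of the indicator of a correct prediction.

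**Corollary 8.** *Using $O(d/\epsilon)$ memory and $O(1/\epsilon)$ projected gradient steps per point, a learner can ensure, with probability at least $1-\delta$, that*

$$\ell\le c^*\tilde\ell(\mathbf w)+O\left(\epsilon+\frac{\ln(1/(\epsilon\delta))}{\epsilon n}+\frac{\sqrt T}n\right)$$

*for every $\mathbf w\in\mathcal W$ whose surrogate TP is positive.*

*Proof.* The surrogate valuation is concave in $\mathbf w$ and is at most the true valuation. For each level, run online gradient ascent on it, which has regret $O(\sqrt T)$ [18]. Treat these runs as experts, and keep only the weights that pair a level with its own run. By (2), every level $u\ge\tilde\ell(\mathbf w)$ meets the hypothesis of Theorem 7 with $R=O(\sqrt T)$. Round $\tilde\ell(\mathbf w)$ up to the grid as above. ∎

### 5.3 The Case of Severe Label Imbalance

A bound on the loss says nothing once $\ell^*\ge1/c^*$, which can happen when positives are very rare. We now compare scores directly. Let $F$ and $F^*$ be the $F_1$-scores of the learner and of the best expert.

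**Theorem 9 (Square Law).**

*(a) With a suitable certificate, CLUB ensures $F\ge(F^*)^2-O(\epsilon)$ with probability at least $1-\delta$, at all times with $n\ge\epsilon^{-2}\ln(M/(\epsilon\delta))$.*

*(b) Let $\psi:[0,1]\to[0,1]$ be nondecreasing, with $\psi(s_0)>0$ for some $s_0<1$. Suppose that for every $\epsilon>0$, some learner ensures $F\ge\psi(F^*)-\epsilon$ with probability at least $2/3$ on all two-expert streams with sufficiently many positives. Then $\psi(s)=O(s^2)$ as $s\to0$.*

The proof is in Appendix E. The methods of [13] are given the proportion $p=n/T$ of positives, and this one number changes the answer. Fix a rational $p$ and tell the learner $T$ and $n=pT$. Let $\rho^*(p)$ be the infimum of all $\rho$ such that, for every $M$, some learner achieves $\mathbb EF\ge F^*/\rho-o(1)$ uniformly over streams as $T\to\infty$.

---

**Algorithm 2. RAMP: Rising-price Acceptance for Maximizing Performance**

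**Input:** $T$ and $n=pT$, with $L=\ln(1/p)>2$.

1. Add the two constant classifiers to the experts.
2. Set $\pi_0=p/L$, and let $\rho>1$ solve $\rho^{\rho-1}=1/\pi_0$.
3. Define the price $\pi(q)=\pi_0(1+q/n)^{\rho-1}$.
4. In round $t$, having accepted $q$ points, set $\pi_t=\pi(q)$. If $\pi_t\ge1$, reject. Otherwise follow randomized exponential weights with gains $h_{t,j}(y_t-\pi_t)$.

---

**Theorem 10.** *As $p\to0$,*

$$\rho^*(p)=(1+o(1))\frac{\ln(1/p)}{\ln\ln(1/p)}.$$

*Algorithm 2 achieves this asymptotic ratio with high probability.*

The proof is in Appendix F. We leave open the exact minimax *additive* regret for $F_1$, and the exact constants for concave measures when the class sizes are announced.

## A Proof of Theorem 1

Fix an integer $B\ge\max\{2,3/\delta\}$, and choose $M$ with $\sum_{J=B+1}^M\frac1{J-1}\ge3/\delta$. Block $i$ has, in expectation, $N$ negatives and $B^iN$ positives. Expert $j$ accepts the blocks $i\ge j$. For $B<J\le M$, stream $J$ consists of blocks $1,\dots,J$.

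On stream $J$, the earlier blocks hold at most a fraction $1/B+o(1)$ of the positives. So expert $J$ has $\mathrm{TPR}\ge1-1/B-o(1)$ and $\mathrm{TNR}=1-1/J+o(1)$.

Let $a_i$ be the fraction of block $i$ that the learner accepts, and let $\bar a_J=\frac1J\sum_{i\le J}a_i$. By (B), the learner has

$$\mathrm{TPR}+\mathrm{TNR}\le1+a_J-\bar a_J+1/B+o(1)$$

on stream $J$. Since $a_J-\bar a_J=(J-1)(\bar a_J-\bar a_{J-1})$,

$$\sum_{J=B+1}^M\frac{a_J-\bar a_J}{J-1}=\bar a_M-\bar a_B\le1.$$

Hence some $J$ has $\mathbb E[a_J-\bar a_J]\le\delta/3$. For large $N$, some realization of stream $J$ has all the required properties. ∎

## B Proof of Lemma 6

Write $\kappa=\kappa^*$, $c=1+\kappa$, $b=\beta\kappa$ and $k(z)=c\kappa/(\kappa+z)$. For $\theta>0$, Cauchy–Schwarz gives

$$\big(b+k(z)\theta\big)\big(z+1/\theta\big)\ge\big(\sqrt{bz}+\sqrt{k(z)}\big)^2,\tag{3}$$

with equality at $\theta=\sqrt{b/(zk(z))}$. Since $\Gamma(\kappa)=1$, it follows that

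$$b+\frac{c\kappa\theta}{\kappa+z}\ge\frac1{z+1/\theta}\qquad\text{for all }\theta>0,\ z\ge1.\tag{4}$$

At the minimizer defining $\Gamma(\kappa)$ we have $bz<1$ and $k(z)<1$, and the latter means $z>\kappa^2$. Thus $b<1$ and $b\kappa^2<1$, so $b\kappa<1$.

**The rule.** For $\eta\in(0,1)$, put $r=\frac{\beta\eta}{\alpha(1-\eta)}$. Put $\theta=r/(1-r)$ if $r<1$, and $\theta=\infty$ otherwise. Define

$$a(\eta)=\begin{cases}0&\theta\le b\quad\text{(low)},\\ \kappa\theta&b<\theta<1/\kappa\quad\text{(middle)},\\ 1&\theta\ge1/\kappa,\text{ that is, }r\ge1/c\quad\text{(high)}.\end{cases}$$

Set $a(0)=0$ and $a(1)=1$. At these two endpoints the certificate inequality holds for every multiplier in $[0,c]$.

**The multipliers.** Fix $u\in(0,1/c)$. Put

$$v=\frac{\beta(1-u)}u,\qquad w=\frac{\beta(1-cu)}u=v-b>0,\qquad\lambda_0=\frac{\max\{w,\ c(w-\kappa b)\}}v<c.$$

If $v<1$, let $\lambda=\lambda_u$ be the point of $[\lambda_0,c]$ nearest to $c\kappa v/(1-v)^2$. If $v\ge1$, let $\lambda=c$.

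**Reduction to one inequality.** Divide all valuations by $u\eta$. Then $V_u(0,\eta)$ becomes $-v$, and $V_u(1,\eta)$ becomes $1-v/r$. The valuation $V_{cu}(a,\eta)$ becomes $A=ca-w(1-a+a/r)$. In the low, middle and high ranges respectively,

$$A=-w,\qquad A=c\kappa\theta-cw,\qquad A=c-w/r.$$

We must prove (i) $A\ge-\lambda v$ and (ii) $A\ge\lambda(1-v/r)$.

For (i), the low range follows from $\lambda v\ge w$. In the other two ranges $A\ge c\kappa b-cw\ge-\lambda v$. In the high range this uses $r\ge1/c$ and $\kappa b<1$.

For (ii), recall that $1/r=1+1/\theta$ when $r<1$. In the low range $\theta<v$, so $1-v/r<-v$ and (i) suffices. For the other ranges it is enough to show

$$Q(\theta):=c\kappa\theta-cw-\lambda(1-v-v/\theta)\ge0\qquad\text{for all }\theta>0.\tag{5}$$

In the middle range, (5) is exactly (ii). In the high range, (ii) reads $cr-w-\lambda(r-v)\ge0$. The left side is nondecreasing in $r$, and equals $Q(1/\kappa)/c$ at $r=1/c$.

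**Proof of (5).** It suffices to consider the minimizer $\theta=\sqrt{\lambda v/(c\kappa)}$ of $Q$. Put $z=1/v-1/\theta$, so that

$$v=\frac1{z+1/\theta},\qquad Q=c\kappa\theta-cw-\lambda v(z-1).$$

If $v<1$, then $z-1$ has the sign of $\lambda-c\kappa v/(1-v)^2$. If $v\ge1$, then $z<1$. By the choice of $\lambda$, therefore, $z<1$ implies $\lambda=c$, and $z>1$ implies $\lambda=\lambda_0$.

*Case 1: $z\le1$.* We may replace $\lambda$ by $c$ in the last formula for $Q$. Also $v\ge\theta/(1+\theta)$. Using (4) with $1$ in place of $z$,

$$Q/c=\kappa\theta+b-1+v/\theta\ge\kappa\theta+b-\frac\theta{1+\theta}\ge0.$$

*Case 2: $z>1$ and $\lambda v=w$.* Here $Q=c\kappa\theta-w(\kappa+z)$. This is nonnegative by (4), because $w=v-b$.

*Case 3: $z>1$ and $\lambda v=c\xi\ge w$, where $\xi=w-\kappa b$.* The condition $c\xi\ge w$ says that $\sigma:=\xi/b\ge1$. We have $v=\xi+cb$ and $Q/c=\kappa\theta-\kappa b-\xi z$. Apply (4) at the rescaled point $(\theta/\sigma,\ \sigma z)$:

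$$b+\frac{c\kappa\theta}{\sigma(\kappa+\sigma z)}\ge\frac v\sigma=b+\frac{cb}\sigma.$$

Hence $\kappa\theta\ge b(\kappa+\sigma z)=\kappa b+\xi z$, which is $Q\ge0$. ∎

## C Proof of Theorem 7

Fix a round and let $H(a,y)=\sum W_{u,j}\,g_{u,j}(a,y)$. This function is affine in each argument, and the certificate gives $H(a(\eta),\eta)\ge0$ for all $\eta$. By the minimax theorem, some $a_t$ has $H(a_t,y)\ge0$ for all $y$.

Since $|g_{u,j}|\le G$ and $\epsilon\le1/2$, the weights stay positive. Given the past and $y_t$, the total weight changes in expectation by $-\frac\epsilon GH(a_t,y_t)\le0$. It is therefore a nonnegative supermartingale, and it starts at no more than $M/\epsilon$. By the maximal inequality, with probability at least $1-\delta$ no weight ever exceeds $e^D$, where $D=\ln(M/(\epsilon\delta))$. We work on this event.

Fix a pair $(u,j)$ and a time. Let $g_t$ be the realized values of $g_{u,j}$, and put $S=\sum g_t$ and $S_+=\sum\max\{g_t,0\}$. Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$,

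$$-S\le\frac{GD}\epsilon+\frac\epsilon G\sum_tg_t^2\le\frac{GD}\epsilon+\epsilon(2S_+-S).$$

Thus $-S\le2GD/\epsilon+4\epsilon S_+$.

Because $V_u(a,y)\le y$, the positive parts of any sequence of valuations sum to at most $n$. By hypothesis, the negative parts of the expert's valuations then sum to at most $n+R$. Hence $S_+\le n+\Lambda(n+R)$, and

$$\sum_tV_{\phi(u)}(\hat y_t,y_t)\ge S-\Lambda R\ge-O\left(D/\epsilon+\epsilon n+R\right).$$

Now apply (2), noting that $\mathrm{TP}+\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}\ge\min\{1,\beta\}\,n$. The same argument works for any subset of the pairs $(u,j)$. ∎

## D Proof of Theorem 3

The upper bound was deduced in Section 5.2.

**Lower bound.** Attainability is monotone in $c$. So it suffices to rule out $c=1+\kappa$ with $0<\kappa<\kappa^*$. Put $b=\beta\kappa$. Since $\Gamma(\kappa)<1$, the equality case of (3) provides $z\ge1$ and $\theta>0$ with

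$$b+\frac{c\kappa\theta}{\kappa+z}<v:=\frac1{z+1/\theta}.\tag{6}$$

Put $r=\theta/(1+\theta)$ and $m=(z-1)r$, so that $v=r/(1+m)$.

A *$(P,Q)$-block* has, in expectation, $PN$ positives and $(\beta/\alpha)QN$ negatives. We measure counts in units of $N$ and write $E=\mathrm{FN}+(\alpha/\beta)\mathrm{FP}$. Then $\ell=\beta/(\beta+\mathrm{TP}/E)$.

Suppose $c$ is attainable. Fix a large $K>m$, and take the learner of Definition 2 for $\epsilon=K^{-2}$. The first phase is an $(r,1)$-block, which expert 1 accepts and expert 0 rejects. Let $a$ be the fraction that the learner accepts. By (B), it incurs $\mathrm{TP}=ar$ and $E=r+a(1-r)\le1$, up to vanishing terms. Let $N\to\infty$ along a subsequence on which $\mathbb Ea$ converges, say to $\bar a$. The learner cannot tell which of two second phases will follow.

*Continuation I.* There follow $KN$ positives, which both experts accept. In the limit, expert 0 has loss at most $\beta r/K$. The learner's expected loss is at least $\beta(r+\bar a(1-r))/(K+1+\beta)$. Attainability gives

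$$r+\bar a(1-r)\le(K+1+\beta)\left(\frac{cr}K+\frac1{\beta K^2}\right),$$

and therefore $\bar a\le\kappa\theta+O(1/K)$.

*Continuation II.* There follows an $(m,K)$-block, which both experts reject. In the limit, expert 1 has loss $\beta/(\beta+v)$. If the learner accepts a fraction $a'$ of this block, then, up to vanishing terms,

$$\frac{\mathrm{TP}}E=\frac{ar+a'm}{r+a(1-r)+m+a'(K-m)}\le\omega(a)+\frac m{K-m},\qquad\omega(a):=\frac{ar}{r+m+a(1-r)}.$$

The function $\omega$ is increasing and concave on $[0,\infty)$, and $\omega(\kappa\theta)=\kappa\theta/(\kappa+z)$. The function $x\mapsto\beta/(\beta+x)$ is decreasing and convex. By Jensen's inequality and the bound on $\bar a$, the learner's limiting expected loss is at least

$$\frac\beta{\beta+\kappa\theta/(\kappa+z)}-O(1/K).$$

By (6), $\beta+\kappa\theta/(\kappa+z)<\beta+(v-b)/c=(\beta+v)/c$. So the first term exceeds $c\beta/(\beta+v)$ by an amount independent of $K$. For large $K$ this contradicts attainability.

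**Closed form.** Let $\kappa=(1+\sqrt\beta)^{-2}<1$ and $c=1+\kappa$. The expression minimized in $\Gamma(\kappa)$ equals 1 at $z=1$. Its derivative in $z$ has the sign of $\beta(\kappa+z)^3/z-c$, which is increasing for $z\ge1$. So $z=1$ is the minimizer whenever $\beta c^2\ge1$. The quantity $\sqrt\beta\,\big(1+(1+\sqrt\beta)^{-2}\big)$ is increasing in $\beta$ and exceeds 1 at $\beta=0.57$. ∎

## E Proof of Theorem 9

**(a)** For $F_1$ and $s=1-u$, the valuation is $V_u(a,\eta)=a\eta-s(a+\eta)/2$. Take $\phi(u)=1-s^2$, $a(\eta)=\eta$ and $\lambda_u=2s$. For $h\in\{0,1\}$,

$$V_{\phi(u)}(\eta,\eta)-\lambda_uV_u(h,\eta)=(\eta-sh)^2\ge0.$$

This is a certificate. Round $\ell^*$ up to the grid and apply Theorem 7 with $R=0$. If the rounded level exceeds 1, the claim is trivial.

**(b)** Use the first phase and the two experts of Appendix D, now with an arbitrary $r\in(0,1)$. Let $\epsilon<\psi(s_0)/2$, and fix $K_0$ with $2K_0/(2K_0+1)>s_0$.

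First continue with $K_0rN$ positives that both experts accept. Expert 0 scores more than $s_0$ with probability tending to 1. The learner has $\mathrm{TP}\le(K_0+1)r$ and $\mathrm{FP}=a$, up to vanishing terms, and $F\cdot\mathrm{FP}\le2\,\mathrm{TP}$. So with probability at least $2/3-o(1)$,

$$a\le Cr,\qquad C:=4(K_0+1)/\psi(s_0).$$

This event depends only on the first phase.

Continue instead with a $(1,K)$-block that both experts reject. The score of expert 1 tends to $r/(1+r)>r/2$. On the event $a\le Cr$, the estimate in Continuation II gives

$$F\le2\,\mathrm{TP}/E\le2Cr^2+\frac2{K-1}+o(1).$$

The guarantee on this second stream also holds with probability at least $2/3-o(1)$, so the two events intersect. Letting $N\to\infty$, then $K\to\infty$ and $\epsilon\to0$, we obtain $\psi(r/2)\le2Cr^2$. ∎

## F Proof of Theorem 10

A predictor that accepts $q$ points has $F/2=\mathrm{TP}/(n+q)$.

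**Upper bound.** For adaptively chosen gains in $[-1,1]$, randomized exponential weights has regret at most $\Delta=O\big(\sqrt{T\ln((M+2)/\delta)}\big)$ with probability at least $1-\delta$ [5, Chapter 4]. Once the price reaches 1, no expert has positive gain. Hence, for every $j$,

$$\sum_t\hat y_t(y_t-\pi_t)\ge\sum_th_{t,j}(y_t-\pi_t)-\Delta.\tag{7}$$

Let $q$ be the final number of acceptances. The stopping rule gives $n+q\le\rho n+1$ and $\pi(q)\le e$. In particular,

$$F/2\ge\frac{\mathrm{TP}}{\rho n}-O(1/n).\tag{8}$$

Applying (7) to the expert that always rejects,

$$\mathrm{TP}\ge\sum_{i=0}^{q-1}\pi(i)-\Delta\ge\int_0^q\pi(x)\,dx-e-\Delta=\frac{(n+q)\pi(q)-n\pi_0}\rho-e-\Delta.$$

Therefore

$$F/2\ge\frac{\pi(q)-\pi_0}\rho-O(\Delta/n).\tag{9}$$

Suppose expert $j$ accepts $q_j$ points. Since $0\le\pi_t\le\pi(q)$, inequality (7) gives $\mathrm{TP}_j\le\mathrm{TP}+\Delta+\pi(q)q_j$. Dividing by $n+q_j$,

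$$F^*/2\le\max\{\pi(q),\ (\mathrm{TP}+\Delta)/n\}.$$

With (8) and (9), this yields $F\ge(F^*-2\pi_0)/\rho-O(\Delta/n)$. Adding the constant experts can only raise $F^*$, and it ensures $F^*\ge p$. So

$$F\ge(1-2/L)\,F^*/\rho-O(\Delta/n).$$

Take $\delta=1/T$, so that $\Delta/n\to0$. Finally, $(\rho-1)\ln\rho=L+\ln L$ gives $\rho=(1+o(1))L/\ln L$.

**Lower bound.** Fix a positive integer $A$ and a real $\tau>0$, and let $p$ be small. Block $i$ has $An$ points and positive rate $\eta_i=pL^2e^{\tau i}$. Let $K$ be the largest integer with $A\sum_{i\le K}\eta_i\le1/2$. Then $K=(1-o(1))L/\tau$ as $p\to0$. Expert $j\le K$ accepts the blocks $i\ge j$.

For $J\le K$, stream $J$ consists of blocks $1,\dots,J$, followed by a background block that every expert rejects. The background brings the length to $T$ and the expected number of positives to $n$. Since $KAn\le T/2$ for small $p$, its positive rate lies in $[p/2,2p]$. With probability tending to 1 as $T\to\infty$, we can make the number of positives exactly $n$ by overwriting labels among the last $T^{2/3}$ points. This changes every count by $o(n)$.

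Suppose the learner accepts $x_in$ points of block $i$, and put $Q_i=1+\sum_{l\le i}x_l$. The streams share their prefixes, so these variables can be defined jointly. By (B), on stream $J$ and up to terms that vanish as $T\to\infty$,

$$\frac F2\le\frac{\sum_{i\le J}x_i\eta_i}{Q_J}+2p,\qquad\frac{F^*}2\ge\frac{A\eta_J}{1+A}.$$

Since $Q_J\ge Q_i$ for $J\ge i$, and $x_i/Q_i\le\ln(Q_i/Q_{i-1})$, every outcome satisfies

$$\sum_{J=1}^K\frac1{\eta_J}\cdot\frac{\sum_{i\le J}x_i\eta_i}{Q_J}\le\frac1{1-e^{-\tau}}\sum_{i=1}^K\frac{x_i}{Q_i}\le\frac{\ln(1+AK)}{1-e^{-\tau}}.$$

Suppose the learner achieves ratio $\rho$. Divide its guarantee on stream $J$ by $2\eta_J$, sum over $J$, and let $T\to\infty$. This gives

$$\frac{KA}{(1+A)\rho}\le\frac{\ln(1+AK)}{1-e^{-\tau}}+\frac{2K}{L^2}.$$

Consequently

$$\liminf_{p\to0}\ \rho^*(p)\,\frac{\ln L}L\ge\frac A{1+A}\cdot\frac{1-e^{-\tau}}\tau.$$

Letting $A\to\infty$ and $\tau\to0$ completes the proof. ∎
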